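# Linear-Memory Convex Optimization with Reflective Hamiltonian Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present Reflective Hamiltonian Descent (ReHD), a randomized method that minimizes a 1-Lipschitz convex function over the unit ball of $\mathbb R^d$ to accuracy $\varepsilon$. It makes $O(\sqrt d\,\varepsilon^{-1}\log^{3/2}(d/\varepsilon))$ first-order queries and keeps $O(d\log(d/\varepsilon))$ bits of memory. Unless $\varepsilon$ is exponentially small, the best bound known with this little memory was the $O(\varepsilon^{-2})$ of the subgradient method. Thus the subgradient method is not Pareto-optimal in the memory–query trade-off of Woodworth and Srebro, although it is known to be so for feasibility problems. Up to logarithms, linear memory suffices to beat it at every accuracy at which unlimited memory does. A variant uses only function values and makes $\widetilde O(d^{3/2}/\varepsilon)$ queries.

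## 1. Introduction

A basic problem of optimization is to minimize a convex, 1-Lipschitz function $f$ over the unit ball of $\mathbb R^d$, given an oracle for its values and subgradients. Two classical methods solve it. The subgradient method stores one vector and makes $O(\varepsilon^{-2})$ queries. Cutting-plane methods make $\widetilde O(d)$ queries, but they store a polytope or an ellipsoid, which takes $\widetilde O(d^2)$ bits (Nemirovski & Yudin, 1983; Vaidya, 1996).

Woodworth & Srebro (2019) posed the problem of determining the trade-off between memory and queries. Its first two cases ask whether either method can be improved in one resource without a loss in the other. For cutting planes the answer is essentially no (Blanchard et al., 2023a; Chen & Peng, 2023). For the subgradient method, Blanchard (2024) gave the same answer for the more general *feasibility* problem, in which only a separation oracle is available. For convex minimization itself the following question has, to our knowledge, remained open.

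> *Can an algorithm with nearly linear memory make substantially fewer than $\varepsilon^{-2}$ queries when $\varepsilon$ is polynomially small in $d$?*

We answer it with an idea from sampling. The Reflective Hamiltonian Monte Carlo (ReHMC) of Chalkis, Fisikopoulos, Papachristou & Tsigaridas (2021) combines leapfrog steps, specular reflections and a Metropolis filter. Its state is one position and one velocity. Reflections keep the momentum along a wall, and they preserve volume and reversibility. We use volume preservation to control the error of a momentum method on a nonsmooth function. The usual estimate of this error grows with the number of steps. Ours depends only on the logarithm of the number of states.

**Our Contribution.** ReHD lets a particle bounce under gravity on the graph of the objective. It needs
$$O\big(\sqrt d\,\varepsilon^{-1}\log^{3/2}(d/\varepsilon)\big)\ \text{queries and}\ O\big(d\log(d/\varepsilon)\big)\ \text{bits}$$
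(Theorem 1). For $\varepsilon\ge d^{-1/2}$, no algorithm improves on the order $\varepsilon^{-2}$, whatever its memory (Nemirovski & Yudin, 1983; Braun et al., 2017). For $\varepsilon=o(d^{-1/2}\log^{-3/2}d)$, ReHD makes $o(\varepsilon^{-2})$ queries, and its memory is optimal up to a constant factor. This determines, up to a logarithmic factor, the accuracies at which the subgradient method is Pareto-optimal among randomized algorithms. We do not determine the whole trade-off curve.

| Method | Bits | Queries |
|---|---|---|
| Subgradient method | $O(d\log\frac1\varepsilon)$ | $O(\varepsilon^{-2})$ |
| Cutting planes | $\widetilde O(d^2)$ | $\widetilde O(d)$ |
| Recursive cutting planes (Blanchard et al., 2023b) | $O(d\log\frac1\varepsilon)$ | $(C\log\frac1\varepsilon)^d$ |
| **ReHD** | $O(d\log\frac1\varepsilon)$ | $\widetilde O(\sqrt d/\varepsilon)$ |

*Table 1. First-order methods for $\varepsilon\le d^{-1/2}$.*

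**Notation.** The norm $\|\cdot\|$ is Euclidean and $\mathbb B$ is the closed unit ball of $\mathbb R^d$. We write $P(x)=x/\max\{1,\|x\|\}$ and $t_+=\max\{t,0\}$. Throughout, $0<\varepsilon\le1/2$, $n=d+1$, and $\mathbf e$ is the last basis vector of $\mathbb R^n$. The symbol $\widetilde O$ hides powers of $\log(d/\varepsilon)$.

## 2. Related Work

**Memory Lower Bounds.** Marsden et al. (2022) proved that, at inverse polynomial accuracy, $d^{1.25-c}$ bits force $\widetilde\Omega(d^{1+4c/3})$ queries. Superlinear query bounds for $d^{2-c}$ bits followed for deterministic algorithms (Blanchard et al., 2023a) and, at quasi-polynomial accuracy, for randomized ones (Chen & Peng, 2023). For feasibility with $\varepsilon\ge\exp(-d^{o(1)})$, Blanchard (2024) showed that randomized algorithms with fewer than $d^{1+c}$ bits need $d^{-2c}\varepsilon^{-2(1-4c)+o(1)}$ queries. By Theorem 1, that bound does not extend to minimization.

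**Low-memory Methods.** The recursive method of Blanchard et al. (2023b) uses $O(\frac{d^2}p\log\frac1\varepsilon)$ bits and $(C\frac dp\log\frac1\varepsilon)^p$ queries, for $1\le p\le d$. At linear memory it beats $\varepsilon^{-2}$ only for $\varepsilon\le d^{-\Omega(d)}$. Randomized smoothing with acceleration takes $O(d^{1/4}/\varepsilon)$ iterations, but its total query bound remains of order $\varepsilon^{-2}$ (Duchi et al., 2012). With function values alone, two-point methods make $O(d/\varepsilon^2)$ queries (Shamir, 2017).

**Reflective Samplers.** Reflections inside a leapfrog integrator were used by Afshar & Domke (2015) and Chalkis et al. (2021). Replacing a Metropolis rejection by a reflection, and locating it with one exponential clock, is due to Peters & de With (2012). This is the bouncy particle sampler of Bouchard-Côté et al. (2018), who also use line searches for log-concave targets. Hamiltonian and discrete-time versions appear in Vanetti et al. (2017) and Sherlock & Thiery (2022). Our chain belongs to this family. Running an integrator exactly on a lattice follows Levesque & Verlet (1993). Convergence rates for related processes are studied by Eberle & Lörler (2024) and Lu & Luo (2026). Our proof uses no mixing bound, including that of Chalkis et al.

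**Dynamics for Optimization.** The random-walk optimizers of Bertsimas & Vempala (2004) and Kalai & Vempala (2006) keep a rounding of the current distribution, which takes quadratic memory. Hamiltonian flow with velocity resets has been used to minimize smooth functions (Teel et al., 2019; Fu & Wibisono, 2025). Our potential function is the virial of classical mechanics, used much as in the perceptron argument of Novikoff (1962).

## 3. Algorithm

We first describe the dynamics and their discretization. We then state the lemmas that lead to the query bound. All proofs are in the Supplementary Material.

### 3.1. ReHD

**Oracle model.** Let $f:\mathbb B\to\mathbb R$ be convex and 1-Lipschitz. A query at $u\in\mathbb B$ returns $f(u)$ and a subgradient of norm at most 1. The choice of subgradient may depend on the past.

An *$M$-bit algorithm* retains $M$ bits between queries. In each round it draws fresh randomness and chooses a query. It then overwrites its memory as a function of the old contents, that randomness and the answer. Its output is a function of the final memory contents.

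We first remove the constraint.

**Lemma 1 (App. A.1).** *There is a convex 1-Lipschitz function $F:\mathbb R^d\to\mathbb R$, with minimum $F^*$ attained at some $x^*\in\mathbb B$, such that for all $x$*
$$F(x)\ge\tfrac15\|x\|,\qquad F(0)\le\tfrac35,\qquad F(0)-F^*\le\tfrac15,\qquad f(P(x))-\min f\le5\,(F(x)-F^*).$$
*After one initial query, of which two bits are kept, one value of $f$ gives a value of $F$, and one first-order query also gives a subgradient of $F$.*

**Parameters.** Let $\delta$ be the largest integer power of two not exceeding $(\varepsilon/(10^5n))^4$. Put $\Lambda=\ln(1/\delta)$ and $\rho=\delta\sqrt n$. The basic subroutine tries to lower $F$ by an amount $\Delta\in[\varepsilon/200,\,1/200]$. It uses an inverse temperature $\beta$ and a number of reflections $K$ given by
$$\beta=\frac{6n\Lambda}{\Delta},\qquad K=\Big\lceil\frac{24\sqrt{n\Lambda}}{\Delta}\Big\rceil .$$
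These choices satisfy (App. A.2)
$$K\beta\rho\le10^{-5}\varepsilon,\qquad K\rho\le10^{-5}\Delta,\qquad\beta\delta\le10^{-5}.\tag{1}$$
We write $\widehat F$ for $F$ rounded to a multiple of $\delta^3$.

**Slopes.** A *slope at $x$* is a random vector $g$ whose conditional law, given the past, depends only on $x$, and which satisfies
$$\|g\|\le1,\qquad F(z)\ge F(x)+\langle g,z-x\rangle-\delta^2/2\quad\text{whenever }\|z-x\|\le7.\tag{2}$$
One query produces a slope. Take a subgradient of $F$ at $x+\zeta$, with $\zeta$ uniform in the ball of radius $\delta^2/4$. Almost surely $F$ is differentiable there, so the oracle has no choice. The error in (2) is at most $2\|\zeta\|$.

**Hamiltonian Dynamics.** Fix a starting point $x_0\in\frac{\delta^2}2\mathbb Z^d$ with $F(x_0)\le F(0)$. A state $s=(X,v)$ consists of a position $X=(x,y)\in\mathbb R^d\times\mathbb R$ and a velocity $v\in\mathbb R^n$. Its *energy* and its *depth* are
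$$\mathcal H(s)=\tfrac12\|v\|^2+y,\qquad h(s)=F(x)-F(x_0)-y .$$
The depth measures how far the particle lies below the graph of $F-F(x_0)$. The particle starts at rest on this graph, in the state $s_0=((x_0,0),0)$, where $\mathcal H=h=0$.

The Hamiltonian flow is free fall:
$$(X,v)\mapsto\big(X+tv-\tfrac{t^2}2\mathbf e,\ v-t\mathbf e\big).\tag{3}$$
Along this flow $\mathcal H$ is constant, $y$ is concave in $t$, and $h$ is convex in $t$.

**Discretization.** Let $T$ be the map (3) with $t=\delta$, which is exactly one leapfrog step. It is a bijection of the lattice $\mathcal S=\frac{\delta^2}2\mathbb Z^n\times\delta\mathbb Z^n$. Put $D(s)=h(Ts)-h(s)$. By convexity,
$$j\mapsto D(T^js)\ \text{ is nondecreasing.}\tag{4}$$

We define a Markov chain on $\mathcal S$. From $s=(X,v)$ it *advances* to $Ts$ with the Metropolis probability
$$\alpha(s)=\exp(-\beta D(s)_+).$$
Otherwise it *reflects*. It draws a slope $g$ at $x$ and a uniform point $U$ of the cube $C=[-\delta/2,\delta/2)^n$, and it sets
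$$N=(g,-1),\qquad R=I-2NN^\top/\|N\|^2 .$$
The position is unchanged. The new velocity is the point $v'\in\delta\mathbb Z^n$ with $R(v+U)\in v'+C$. In particular,
$$\|v'-Rv\|\le\rho,\qquad1\le\|N\|^2\le2.\tag{5}$$

A *flight* is the run of advances, possibly empty, that precedes a reflection. Let
$$A_j(s)=\sum_{i=0}^{j-1}D(T^is)_+ .$$
A flight from $s$ has at least $j$ advances with probability $\exp(-\beta A_j(s))$. We therefore generate its length as $\max\{j:A_j(s)\le\xi/\beta\}$, with a fresh standard exponential variable $\xi$.

The algorithm gives up if a flight would start outside the finite set
$$\Omega=\{s\in\mathcal S:\ \|x\|\le6,\ |y|\le1,\ \|v\|\le1\}.$$

> **Algorithm 1 (ReHD).**
>
> **Descend**$(x_0,\Delta)$. Set $s\leftarrow s_0$ and repeat the following $K$ times.
> 1. If $s\notin\Omega$, return $x_0$.
> 2. Draw $\xi$. Set $j\leftarrow\max\{j\le2/\delta:A_j(s)\le\xi/\beta\}$ and $s\leftarrow T^js$.
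> 3. If the current $x$ satisfies $\widehat F(x)\le\widehat F(x_0)-3\Delta/4$, return $x$.
> 4. Reflect.
>
> If the loop ends, return $x_0$.
>
> **Main.** Set $x\leftarrow0$. For $i=0,\dots,\lceil\log_2(1/\varepsilon)\rceil-1$, perform $x\leftarrow\textbf{Descend}(x,2^{-i}/200)$ forty times. Output $P(x)$.

**Cost per step.** A flight may contain a very large number of leapfrog steps. By (4), its end can be found by bisection.

**Lemma 2 (App. B.1).** *For $s\in\Omega$, the index $j$ in Step 2 can be computed with $O(\Lambda)$ values of $F$ and $O(\Lambda)$ extra bits. The answer is wrong with probability at most $24\beta\delta$.*

### 3.2. Query Complexity Analysis

Lemmas 3–6 concern the Markov chain itself, started at $s_0$, with exact flights and no early return. We show that the particle does not sink far below the graph. We then show that a particle which does not sink must soon reach a lower value of $F$.

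**Regular Reflections.** For a state $s$ and a slope $g$ at its position, let $\sigma=\langle N,v\rangle$. For smooth $F$ we would have $D(s)\approx\delta\sigma$. For general $F$, convexity gives two one-sided bounds, and these suffice.

**Lemma 3 (App. B.2).** *For every $s\in\Omega$ and every $g$ satisfying (2),*
$$-2\delta\le D(T^{-1}s)\le\delta\sigma\le D(s)\le2\delta .$$

Consequently $r(s,g):=1-\exp(-\beta\delta\sigma_+)$ is at most $1-\alpha(s)$. For the analysis only, we label a reflection from $s\in\Omega$ *regular* with conditional probability $r(s,g)/(1-\alpha(s))$, independently of $U$. Otherwise it is *irregular*. A regular reflection always has $\sigma>0$.

**Volume Preservation.** For $s,s'\in\Omega$, let $Q(s,s')$ be the probability of moving from $s$ to $s'$ by an advance or by a regular reflection.

**Lemma 4 (App. B.3).** *For every $s'\in\Omega$,*
$$\sum_{s\in\Omega}e^{-\beta h(s)}Q(s,s')\le(1+2\beta\delta\rho)\,e^{-\beta h(s')}.$$

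**Confinement.** The point mass at $s_0$ is bounded by the function $e^{-\beta h}$. By Lemma 4, this bound persists up to a factor 2 while all reflections are regular. Since $\beta\Delta$ comfortably exceeds $\ln|\Omega|$, a union bound excludes all states of depth greater than $\Delta$.

**Lemma 5 (App. C.1).** *Let $\mathcal E$ be the event that the first $K$ reflections are regular, and that all states up to and including the outcome of the $K$-th reflection satisfy $h\le\Delta$ and $\mathcal H\le\Delta$. Then $\Pr[\mathcal E]\ge1-8K\beta\rho$. On $\mathcal E$, these states lie in $\Omega$ and have $\|x\|\le5$, and each of the $K$ flights has fewer than $2/\delta$ advances.*

**Progress.** Let $\xi_1,\dots,\xi_K$ be the clocks of the first $K$ flights. To use up its clock, a flight must either last long or end with a large value of $\sigma$. While $F$ has not decreased, both outcomes increase a bounded potential function.

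**Lemma 6 (App. C.2).** *Suppose that $F(x_0)\ge F^*+20\Delta$, that $\mathcal E$ holds, and that $\sum_{k\le K}\sqrt{\xi_k}>K/2$. Then one of the first $K$ flights ends at a point with $F(x)\le F(x_0)-\Delta$.*

**Main Result.** Summing over the scales $\Delta$ gives the following.

**Theorem 1 (Main Result, App. D).** *Let $f:\mathbb B\to\mathbb R$ be convex and 1-Lipschitz. With probability at least $9/10$, ReHD outputs a point $u\in\mathbb B$ with $f(u)\le\min f+\varepsilon$. In every run it uses $O(d\log(d/\varepsilon))$ bits of memory and*
$$O\Big(\frac{\sqrt d}{\varepsilon}\,\log^{3/2}\frac d\varepsilon\Big)$$
*queries. Only $O(\varepsilon^{-1}\sqrt{d\log(d/\varepsilon)})$ of these queries use the subgradient.*

**Implications for Derivative-free Optimization.** Slopes can also be obtained from finite differences at a random nearby point, as in Lee et al. (2018). The resulting bound improves on $O(d/\varepsilon^2)$ in the same range of $\varepsilon$, up to logarithms.

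**Theorem 2 (App. E).** *The same accuracy, success probability and memory bound are attainable with $\widetilde O(d^{3/2}/\varepsilon)$ function values and no subgradients.*

## 4. Implementation

**Memory.** Between queries ReHD stores the lattice vectors $x_0$, $X$ and $v$, together with a constant number of counters and rounded scalars. Each coordinate takes $O(\Lambda)$ bits. A slope and the point $U$ are used in the round in which they are drawn, so no real number is stored. Each query is accompanied by $O(d)$ arithmetic operations and random draws.

**Optimality of the Memory.** As Woodworth & Srebro (2019) observed, $\Omega(d\log(1/\varepsilon))$ bits are needed just to name the output. Indeed, $\mathbb B$ contains a $3\varepsilon$-separated set of at least $(3\varepsilon)^{-d}$ points $z$, and no output is $\varepsilon$-optimal for two of the functions $\|\cdot-z\|$. For $\varepsilon\le d^{-1/2}$ this matches Theorem 1.

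**Constants.** The constants were chosen to keep the proofs short. We have run no experiments and make no claim about practical speed.

## 5. Discussion

**Where the Dimension Enters.** The following calculation is only an explanation. For a general $\beta$, the argument of Lemma 6 needs about $\sqrt{\beta/\Delta}$ reflections. Each flight can raise the depth by about $1/\beta$. If these increments were simply added, keeping the depth below $\Delta$ would require $\beta\approx\Delta^{-3}$, which gives the classical count $\Delta^{-2}$. Volume preservation shows that they cannot add up to more than about $d\Lambda/\beta$. Hence $\beta\approx d\Lambda/\Delta$ is enough.

**Minimization versus Feasibility.** Lemma 4 requires the reflection normals to be slopes of the same function that drives the Metropolis filter. A general separation oracle supplies no such function. This is why Theorem 1 is consistent with the lower bound of Blanchard (2024).

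**Tightness.** At $\varepsilon=d^{-1/2}$ every algorithm needs $\Omega(d)$ queries. Therefore no bound $\widetilde O(d^a/\varepsilon)$ with $a<1/2$ can hold for all $\varepsilon$.

## 6. Conclusions & Future Work

Reflective Hamiltonian dynamics lower the query complexity of linear-memory convex minimization from $O(\varepsilon^{-2})$ to $\widetilde O(\min\{\varepsilon^{-2},\sqrt d/\varepsilon\})$. We do not know whether the exponent of $1/\varepsilon$ can be lowered further at the price of a larger power of $d$. We also do not know whether a deterministic algorithm can match Theorem 1, or how to exploit memory strictly between $d$ and $d^2$.

---

# Supplementary Material

## A. Preliminaries

### A.1. Proof of Lemma 1

Query $f$ at $0$ and store $\lfloor f(0)\rfloor$ modulo 4. The function $\varphi=f-\lfloor f(0)\rfloor+2$ takes values in $[1,4)$. So $\varphi(u)$ is determined by $f(u)$ and the two stored bits. Define
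$$\gamma(x)=\max\{1,\|x\|\},\qquad F(x)=\tfrac15\,\gamma(x)\,\varphi(P(x)).$$

Fix $x$, let $u=P(x)$, and let $g$ be the subgradient returned at $u$. Put $c=\varphi(u)-\langle g,u\rangle\ge0$. Then $\varphi(u')\ge c+\langle g,u'\rangle$ for all $u'\in\mathbb B$. Taking $u'=P(z)$ and multiplying by $\gamma(z)$ gives
$$5F(z)\ge c\,\gamma(z)+\langle g,z\rangle\qquad(z\in\mathbb R^d),$$
with equality at $z=x$.

The right side is convex in $z$. Hence $F$ has at $x$ the subgradient $g/5$ if $\|x\|\le1$, and $(g+cu)/5$ otherwise. In the second case $\|u\|=1$, and
$$\|g+cu\|^2=\|g-\langle g,u\rangle u\|^2+\varphi(u)^2\le17 .$$
So $F$ has a subgradient of norm at most 1 at every point. It is therefore convex and 1-Lipschitz.

We have $F\ge(\varphi\circ P)/5$, with equality on $\mathbb B$. Thus $F^*=\frac15\min\varphi$ is attained in $\mathbb B$, and the last inequality of the lemma follows. The other three follow from $\varphi\ge1$, $\varphi(0)<3$ and $\varphi(0)-\min\varphi\le1$. ∎

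### A.2. Proof of (1)

We have $K\le25\sqrt{n\Lambda}/\Delta$ and $\Delta\ge\varepsilon/200$. Also $\Lambda^{3/2}\delta^{1/4}=\Lambda^{3/2}e^{-\Lambda/4}\le4$. Therefore
$$K\beta\rho\le\frac{150\,n^2\Lambda^{3/2}\delta}{\Delta^2}\le\frac{2.4\cdot10^7\,n^2\delta^{3/4}}{\varepsilon^2}\le10^{-5}\varepsilon .$$
The other two bounds follow from $\beta\ge1/\Delta$, $K\ge1$ and $\delta\le\rho$. ∎

## B. The Reflective Dynamics

### B.1. Proof of Lemma 2

Let $J=2/\delta$ and $\eta=\delta^3$. Write $h_j=h(T^js)$, $D_j=h_{j+1}-h_j$ and $A_j=A_j(s)$. The state $T^js$ is given explicitly by (3). Two values of $\widehat F$ therefore give any difference $h_j-h_i$ with error at most $2\eta$.

*First bisection.* Bisect on the sign of the computed $D_i$, treating $i=-1$ as negative and $i=J$ as nonnegative. This finds $m\in\{0,\dots,J\}$ such that the computed sign is negative at $m-1$ and nonnegative at $m$. By (4),
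$$D_i\le2\eta\quad(0\le i<m),\qquad D_i\ge-2\eta\quad(m\le i<J).$$
Let $\widehat A_j$ be $0$ for $j\le m$, and the computed value of $h_j-h_m$ for $j>m$. Then
$$|\widehat A_j-A_j|\le(2J+2)\eta .$$

*Second bisection.* The arc from $s$ to $T^Js$ lasts time 2 and has speed at most 3. Since $h$ is $\sqrt2$-Lipschitz in $X$, we have $A_J<9$. Store $\min\{\xi/\beta,10\}$ with error at most $\eta$, and bisect on $j$ by comparing this number with $\widehat A_j$.

The sequence $A_j$ is nondecreasing and $A_0=0$. So the result is correct unless $\xi/\beta$ lies within $(2J+3)\eta\le3J\eta$ of one of $A_1,\dots,A_J$. The density of $\xi/\beta$ is at most $\beta$. Hence an error has probability at most $6J^2\eta\beta=24\beta\delta$.

Each bisection takes $O(\Lambda)$ queries and stores $O(1)$ numbers of $O(\Lambda)$ bits. ∎

### B.2. Proof of Lemma 3

Write $v=(w,p)\in\mathbb R^d\times\mathbb R$, so that $\sigma=\langle g,w\rangle-p$. The position of $T^{\pm1}s$ is $X\pm\delta v-\frac{\delta^2}2\mathbf e$. By (2),
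$$h(T^{\pm1}s)-h(s)=F(x\pm\delta w)-F(x)\mp\delta p+\tfrac{\delta^2}2\ \ge\ \pm\delta\sigma .$$
These are the two inner inequalities. The middle expression has absolute value at most
$$\delta(\|w\|+|p|)+\tfrac{\delta^2}2\le\sqrt2\,\delta+\tfrac{\delta^2}2\le2\delta,$$
which gives the outer ones. ∎

### B.3. Proof of Lemma 4

Fix $s'=(X,v')\in\Omega$. Every reflection into $s'$ starts at the position $X$, so all such reflections use the same law of $g$. It suffices to prove the bound for each fixed $g$ and then average. Put
$$\sigma'=\langle N,v'\rangle,\qquad q=\exp\big(-\beta\delta(-\sigma')_+\big).$$

*Advances.* The only possible predecessor is $s=T^{-1}s'$. Its contribution is at most
$$e^{-\beta h(s)}\alpha(s)=e^{-\beta\max\{h(s),h(s')\}}=e^{-\beta h(s')}\exp\big(-\beta(-D(s))_+\big)\le q\,e^{-\beta h(s')}.$$
The last step uses $-D(T^{-1}s')\ge-\delta\sigma'$, which is Lemma 3 at $s'$.

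*Regular reflections.* Since $R$ is an orthogonal involution, a reflection sends $v$ to $v'$ with probability
$$k(v,v')=\delta^{-n}\,\mathrm{vol}\big((v+C)\cap R(v'+C)\big).$$
The cubes $v+C$ tile $\mathbb R^n$ and $R$ preserves volume. Hence $\sum_vk(v,v')=1$.

If $k(v,v')>0$, then (5) gives
$$\langle N,v\rangle=-\langle N,Rv\rangle\le-\sigma'+\sqrt2\,\rho .$$
The function $t\mapsto1-e^{-\beta\delta t_+}$ is nondecreasing and $\beta\delta$-Lipschitz, so
$$r((X,v),g)\le1-q+2\beta\delta\rho .$$
As $h$ does not depend on the velocity, regular reflections contribute at most $(1-q+2\beta\delta\rho)\,e^{-\beta h(s')}$.

Adding the two contributions proves the lemma. ∎

## C. Query Complexity Analysis

### C.1. Proof of Lemma 5

**A bounded region.** Let $\Omega_0=\{s\in\mathcal S:h(s)\le\Delta,\ \mathcal H(s)\le\Delta\}$. A state of $\Omega_0$ has $y\le\Delta$. By Lemma 1 and $F(x_0)\le F(0)$, it also satisfies
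$$F(x)=F(x_0)+y+h\le\tfrac35+2\Delta\le1,\qquad y=F(x)-F(x_0)-h\ge-\tfrac15-\Delta .$$
Hence $\|x\|\le5$ and $|y|\le\frac14$. Moreover $\|v\|^2=2(\mathcal H-y)\le\frac25+4\Delta$, so $\|v\|\le\frac23$. Thus $\Omega$ contains $\Omega_0$ and every state reachable from $\Omega_0$ in one transition.

**Stopping.** Stop the chain as soon as it completes its $K$-th reflection, makes an irregular reflection, or leaves $\Omega_0$. All states up to the stop lie in $\Omega$.

Each advance lowers the last coordinate of $v$ by $\delta$. So a flight has at most $5/(3\delta)$ advances before the stop, and the stop comes within $2K/\delta$ transitions.

Advances preserve $\mathcal H$. By (5), a reflection from $\Omega_0$ raises it by at most $\frac23\rho+\frac12\rho^2\le\rho$. Thus $\mathcal H\le K\rho\le\Delta$ up to the stop. The chain can therefore leave $\Omega_0$ only by reaching a state with $h>\Delta$.

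**Irregular reflections.** At $s\in\Omega_0$, the probability of an irregular reflection is the mean over $g$ of $1-\alpha(s)-r(s,g)$. By Lemma 3,
$$1-\alpha(s)-r(s,g)=e^{-\beta\delta\sigma_+}-e^{-\beta D(s)_+}\le\beta\big(D(s)-\delta\sigma\big)\le\beta\big(D(s)-D(T^{-1}s)\big).$$

Condition on the initial state $s\in\Omega_0$ of a flight. Let $s,Ts,\dots,T^ms$ be its orbit before the first exit from $\Omega_0$. Summed over these states, the bound telescopes to
$$\beta\big(D(T^ms)-D(T^{-1}s)\big)\le4\beta\delta .$$
So the chain is stopped by an irregular reflection with probability at most $4K\beta\delta$.

**Large depth.** Since $h(s_0)=0$, the initial law is bounded pointwise by $e^{-\beta h}$. By Lemma 4, induction and (1), for all $t\le2K/\delta$ and $s\in\Omega$,
$$Q^t(s_0,s)\le(1+2\beta\delta\rho)^t\,e^{-\beta h(s)}\le e^{4K\beta\rho}\,e^{-\beta h(s)}\le2e^{-\beta h(s)} .$$
Counting coordinate by coordinate gives
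$$|\Omega|\le(25/\delta^2)^n(3/\delta)^n\le\delta^{-4n}.$$
Also $e^{-\beta\Delta}=\delta^{6n}$. So the probability of stopping at a state with $h>\Delta$, with no irregular reflection, is at most
$$\frac{2K}\delta\cdot\delta^{-4n}\cdot2\delta^{6n}\le4K\delta .$$

If neither kind of stop occurs, then $\mathcal E$ holds. The two probabilities sum to at most $8K\beta\rho$. The remaining assertions were shown in the first two paragraphs. ∎

### C.2. Proof of Lemma 6

Suppose, for a contradiction, that each of the first $K$ flights ends at a point with $F(x)>F(x_0)-\Delta$. Interpolate the flights by the continuous flow (3). Let $\tau_k$ be the duration of flight $k$. Let $\sigma_k>0$ be the value of $\sigma$ at the regular reflection that ends it.

**Height and speed.** At the end of each flight,
$$y=F(x)-F(x_0)-h\ge-2\Delta,$$
and initially $y=0$. Since $y$ is concave along flights, $y\ge-2\Delta$ throughout. Together with $\mathcal H\le\Delta$, this gives
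$$-2\Delta\le y\le\Delta,\qquad\|v\|^2\le6\Delta .\tag{6}$$

**The potential.** Put
$$Z=(x^*,-10\Delta),\qquad\Phi=\langle Z-X,\,v\rangle .$$
Since $\|x\|\le5$, we have $\|Z-X\|\le7$. So $\Phi$ starts at $0$ and never exceeds $7\sqrt{6\Delta}$.

During a flight, (6) gives
$$\frac{d\Phi}{dt}=-\|v\|^2+y+10\Delta\ge2\Delta .$$

At a reflection, $F(x)-F^*\ge19\Delta$. By (2), (6) and $\delta^2/2\le\Delta$,
$$\langle N,X-Z\rangle=\langle g,x-x^*\rangle-y-10\Delta\ge F(x)-F^*-\tfrac{\delta^2}2-11\Delta\ge7\Delta .$$
Now $Rv-v=-2\sigma_kN/\|N\|^2$. By (5), the $k$-th reflection therefore raises $\Phi$ by at least $7\Delta\sigma_k-7\rho$.

Summing all increments and using (1),
$$\Delta\sum_{k\le K}(2\tau_k+7\sigma_k)\le7\sqrt{6\Delta}+7K\rho\le18\sqrt\Delta .$$
Since $2\tau+7\sigma\ge2\sqrt{14\,\tau\sigma}$, we obtain
$$\sum_{k\le K}\sqrt{\tau_k\sigma_k}\le\frac9{\sqrt{14\Delta}} .\tag{7}$$

**The clocks.** Let flight $k$ start at $s$ and have $j$ advances, so that $\tau_k=j\delta$. By (4) and Lemma 3 at $T^js$, we have $D(T^is)\le\delta\sigma_k$ for $i<j$, and $D(T^js)\le2\delta$. The flight stops after $j$ advances, so
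$$\xi_k/\beta<A_{j+1}(s)\le\tau_k\sigma_k+2\delta .$$
Take square roots and sum. By (7), (1) and the definitions of $\beta$ and $K$,
$$\sum_{k\le K}\sqrt{\xi_k}\le9\sqrt{\frac\beta{14\Delta}}+K\sqrt{2\beta\delta}\le\frac{6\sqrt{n\Lambda}}\Delta+\frac K4\le\frac K2 .$$
This contradicts the hypothesis. ∎

## D. Proof of Main Result (Theorem 1)

**One call.** We have $|\widehat F-F|\le\delta^3\le\Delta/8$. So Step 3 accepts every point that lowers $F$ by at least $\Delta$, and every accepted point lowers $F$ by at least $\Delta/2$. In particular, every call of Descend starts at a lattice point with $F(x_0)\le F(0)$.

Say that a call *fails* if $F(x_0)\ge F^*+20\Delta$ and it accepts no point. Condition on its input and couple it with the Markov chain. Suppose that all three of the following hold:

- the event $\mathcal E$ occurs;
- every line search is correct;
- $\sum_{k\le K}\sqrt{\xi_k}>K/2$.

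By Lemma 5, neither Step 1 nor the cap $2/\delta$ intervenes. The call therefore follows the chain until it accepts a point. By Lemma 6, it does not fail.

The variables $\sqrt{\xi_k}$ are independent, with mean $\sqrt\pi/2$ and variance $1-\pi/4$. By Chebyshev's inequality, the third condition is violated with probability at most $2/K$. By Lemmas 2 and 5 and by (1), the call fails with probability at most
$$8K\beta\rho+24K\beta\delta+\frac2K\le32\cdot10^{-5}\varepsilon+\frac\Delta{12}.$$

**All calls.** There are $40\lceil\log_2(1/\varepsilon)\rceil\le40/\varepsilon$ calls, and the scales $\Delta=2^{-i}/200$ sum to at most $1/100$. So the probability that some call fails is at most
$$0.0128+\tfrac1{30}<\tfrac1{20}.$$

Suppose that none fails. We claim that $F(x)-F^*\le40\Delta$ at the start of scale $\Delta$. For the first scale this is Lemma 1. Within a scale, each call lowers $F$ by at least $\Delta/2$ as long as the gap is at least $20\Delta$, and no call raises $F$. After forty calls the gap is thus at most $20\Delta$, which is the claim for the next scale.

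The last scale lies in $(\varepsilon/200,\varepsilon/100]$. So the final gap is at most $\varepsilon/5$, and Lemma 1 gives $f(P(x))\le\min f+\varepsilon$.

**Resources.** A call uses at most $K$ slopes and, by Lemma 2, $O(K\Lambda)$ function values. The values of $K$ grow geometrically over the scales, so their sum over all calls is $O(\sqrt{n\Lambda}/\varepsilon)$.

Step 1 and the cap on $j$ keep every stored coordinate bounded by an absolute constant. Each is a multiple of $\delta^2/2$, so the memory is $O(n\Lambda)$ bits. Finally, $\Lambda=O(\log(d/\varepsilon))$. ∎

## E. Proof of Theorem 2

It suffices to simulate a slope at $x$ from $d+1$ function values. Let $t=\delta^7$ and $m=\delta^{-4}$. Draw $\zeta$ uniformly from $\{t,2t,\dots,mt\}^d$ and put $u=x+\zeta$. Then $\|\zeta\|\le\delta^3\sqrt d\le\delta^2/8$. Define
$$q_i(u)=\frac{F(u+te_i)-F(u)}t\in[-1,1],\qquad i=1,\dots,d.$$

For the analysis, fix a subgradient $G(u)$ of $F$ at each $u$. By convexity,
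$$q_i(u-te_i)\le G_i(u)\le q_i(u).$$
Averaging over $\zeta_i$ makes the difference of the outer terms telescope, so $\mathbb E\,|q_i(u)-G_i(u)|\le2/m$. By Markov's inequality,
$$\Pr\big[\|q(u)-G(u)\|>\delta^2/56\big]\le112\,d\,\delta^2\le\delta .$$

The algorithm computes $q(u)$ from values of $F$ rounded to multiples of $\delta^{10}$. This adds an error of norm at most $2\delta^3\sqrt d\le\delta^2/56$ and takes $O(d\Lambda)$ bits. Let $g$ be the projection of the result onto $\mathbb B$. Since $G(u)\in\mathbb B$, we have $\|g-G(u)\|\le\delta^2/28$ with probability at least $1-\delta$.

Let $g^\circ$ equal $g$ when this inequality holds, and $G(u)$ otherwise. The law of $g^\circ$ depends only on $x$. For $\|z-x\|\le7$,
$$F(z)\ge F(x)+\langle G(u),z-x\rangle-2\|\zeta\|\ge F(x)+\langle g^\circ,z-x\rangle-\delta^2/2 .$$
So $g^\circ$ is a slope, and Appendix D applies to the algorithm that uses it.

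Using $g$ in its place changes a call with probability at most $K\delta\le10^{-5}\varepsilon$. Over at most $40/\varepsilon$ calls, the total failure probability stays below $1/10$. The number of function values is
$$O\big((d+\Lambda)\sqrt{d\Lambda}/\varepsilon\big)=\widetilde O(d^{3/2}/\varepsilon).\qquad∎$$
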